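# Bounded Local Tilt: A Dichotomy for Approximate Inference under Partite Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference in a probabilistic knowledge base requires conditioning on a universal constraint $\Gamma$ of very small probability. The SlimShot system samples some relations and evaluates the others exactly. Its error bound depends on a global ratio, the output-tilt, which it controls on symmetric data. We ask what can be guaranteed when the tilt is bounded only locally: unary facts have arbitrary probabilities, and every possible fact of higher arity has its own probability, bounded away from 0 and 1.

We answer this question for *partite* constraints of any arity. Here the variables of a rule have distinct sorts, and each non-unary relation belongs to one rule and contains all of its variables. On block-independent databases, a decidable test divides these constraints into two classes. In the first, $\mathbf P(\Gamma)$ and $\mathbf P(Q|\Gamma)$ have an FPRAS, for every fixed existential query $Q$ and every constant bound on the local tilt. In the second, for some constant bound, approximating $\mathbf P(\Gamma)$ within $2^{n^{1-\varepsilon}}$ is NP-hard. For clauses with one non-unary atom and one unary relation per sort, the dichotomy holds on tuple-independent databases. The tractable class contains $\forall x\forall y(R(x)\vee S(x,y)\vee T(y))$, as well as constraints that are NP-hard to approximate on unrestricted data.

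## 1. INTRODUCTION

A Markov Logic Network can be represented by a database of independent facts and a universal constraint $\Gamma$. Answering a query then means computing $\mathbf P(Q|\Gamma)$. Gribkoff and Suciu's SlimShot [8] samples a few relations, typically the unary ones, and computes the probability of $\Gamma$ exactly for each sample. Its bound on the number of samples is proportional to the *output-tilt*, the ratio of the largest to the smallest of these probabilities. Their running example is

$$\Gamma_1=\forall x\forall y\,(R(x)\vee S(x,y)\vee T(y)).$$

Its output-tilt is exponential even on symmetric data, where a proposal distribution based on cardinalities repairs it [8, Example 3.8 and Proposition 3.10]. No polynomial bound is given for asymmetric data.

In this paper we ask whether a *local* bound on the tilt can take the place of symmetry. For $\Gamma_1$, this means that $R$ and $T$ have arbitrary probabilities, including hard evidence, while each $S(a,b)$ has its own probability in $[\delta,1-\delta]$. Such data arise when every grounding of a soft rule has its own weight, drawn from a fixed closed interval in $(1,\infty)$. Exact evaluation remains #P-hard, and the output-tilt remains exponential.

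We show that $\Gamma_1$ then has a fully polynomial randomized approximation scheme (FPRAS), and we determine which partite constraints share this property. For clauses the answer is short. Approximation is hard exactly when two unary relations occur with equal polarities in one clause and with opposite polarities in another. Longer cycles of clauses, and clauses with many variables, cause no hardness.

Like SlimShot, our algorithm starts by fixing cardinalities. It then covers the likely worlds by regions of decreasing radius, using three steps. **Rebase** finds a world whose weight is close to that of the current region. **Confine** shows that a likely world either lies near one of a few extreme worlds, or differs from the base essentially within a small, known set of facts. **Split** partitions that set and shows that cardinalities on the parts determine a smaller region. The recursion has constant branching and logarithmic depth.

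Exact inference is understood through dichotomies [4, 9]. Lifted algorithms also accept unary evidence [2, 18], and binary evidence of bounded Boolean rank [17] or bounded treewidth [13]. Our data may have full rank, and all their tuples are uncertain. On unrestricted instances with arbitrary unary weights, every counting CSP without a polynomial exact algorithm is at least as hard to approximate as #BIS, the problem of counting independent sets in bipartite graphs [3, 5]. The constraint $\Gamma_1$ already expresses #BIS, for which a recent algorithm takes time $\exp(\tilde O(n^{1/3}))$ [15]. On dense instances, regularity and mean-field methods [6, 10] approximate $\log \mathbf P(\Gamma)$ with an additive error that grows polynomially with $n$. Polymer methods give relative error on bipartite expanders, for a fixed interaction without arbitrary local weights [7]. To our knowledge, no FPRAS was known in our setting even for $\Gamma_1$.

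We borrow several ideas. Recursion on the undecided variables of a dense instance is used for optimization by Karpinski and Schudy [12]. Exchanging coordinates between two worlds is the duplicate-variable method of statistical physics [14]. We also use weak regularity [6, 1] and the boosting theorem of Sinclair and Jerrum [16].

The results are as follows.

- We give a decidable dichotomy for partite constraints on block-independent databases of bounded local tilt. For clauses with one non-unary atom and one unary relation per sort, it holds on tuple-independent databases. Section 3.
- We approximate every *coherent* spin system on complete multipartite hypergraphs within a polynomial factor, deterministically and for arbitrary unary weights. This gives the FPRAS. Section 4.
- We prove that every remaining partite constraint is NP-hard to approximate at some constant local tilt. Section 5.

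## 2. BACKGROUND

Logarithms have base 2 and probabilities are rational. The constraint and the query are fixed.

### 2.1 Partite Constraints

We fix $k$ sorts. A database has a nonempty domain for each sort. The domains are disjoint and have total size $n\ge2$. A single active domain is the special case in which every sort receives a copy of it.

**Definition 2.1.** *A* partite constraint *is a sentence $\Gamma=\bigwedge_c\forall\mathbf x_c\,\varphi_c(\mathbf x_c)$ in which each rule $\varphi_c$ is quantifier-free and has variables of pairwise distinct sorts. Every non-unary atom of $\varphi_c$ has the form $S(\mathbf x_c)$, where $S$ occurs in no other rule.*

The *type* of a constant is the truth assignment to its unary facts. Rules with one variable only forbid some types, so we discard those types and assume that every rule has at least two variables. The *table* of a tuple $\mathbf a$ for rule $c$ is the truth assignment to the facts $S(\mathbf a)$ of that rule. We write $\mathrm{Sat}_c(\mathbf t)$ for the set of tables that satisfy $\varphi_c$ when its variables have types $\mathbf t$.

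A *block-independent database* gives each constant $a$ a distribution $w_a$ on types, and each pair $(c,\mathbf a)$ a distribution $u_{c,\mathbf a}$ on tables. All these choices are independent. Tuple-independent databases are the case of product distributions. Summing over type assignments $\sigma$ gives

$$\mathbf P(\Gamma)=\sum_\sigma\prod_a w_a(\sigma_a)\prod_{c,\mathbf a}u_{c,\mathbf a}(\mathrm{Sat}_c(\sigma_{\mathbf a})).\tag{1}$$

The *local tilt* is the largest ratio $u_{c,\mathbf a}(\pi)/u_{c,\mathbf a}(\pi')$, over all rules, tuples and tables. It is infinite if some table has probability zero. It places no restriction on the $w_a$.

A bound $\Theta>1$ on the local tilt does not help exact evaluation. Along the segment from uniform table distributions to arbitrary ones, (1) is a polynomial of degree $n^{O(1)}$. It can be interpolated from points near the uniform end.

### 2.2 Coherent Spin Systems

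A *spin system* has $q$ types, divided among the $k$ sorts, and finitely many factors $c$. Each factor involves at least two distinct sorts. It comes with a nonempty family $\mathcal F_c$ of real functions of one type per sort involved, all bounded in absolute value by a constant $B$.

An instance has $n$ *sites*, each with a sort, a list $L_a$ of types, and positive rational weights $w_a$ on that list. *Every* tuple $\mathbf a$ of sites with the sorts of $c$ carries a function $H_{c,\mathbf a}\in\mathcal F_c$, given by the rational numbers $2^{H_{c,\mathbf a}}$. A *configuration* $\sigma$ chooses a type from each list. We put

$$E(\sigma)=\sum_a\log w_a(\sigma_a)+\sum_{c,\mathbf a}H_{c,\mathbf a}(\sigma_{\mathbf a}),\qquad Z=\sum_\sigma2^{E(\sigma)},\qquad \mu(\sigma)=2^{E(\sigma)}/Z.$$

A *move* $e=(i,i')$ is an ordered pair of distinct types of one sort, and $\bar e=(i',i)$ is its reverse. Let $f=(j,j')$ be a move of another sort. A *context* for $(e,f)$ is a factor $c$ containing both sorts, together with types $\mathbf t$ for its other sorts. Write

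$$H(e,f,\mathbf t)=H(i',j',\mathbf t)-H(i',j,\mathbf t)-H(i,j',\mathbf t)+H(i,j,\mathbf t).$$

**Definition 2.2.** *The system is* coherent *if there are $\gamma>0$ and signs $\chi(e,f)=\pm1$ such that every context $(c,\mathbf t)$ for $(e,f)$ is of one of two kinds. It is* idle *if $H(e,f,\mathbf t)=0$ for all $H\in\mathcal F_c$. It is* active *if $\chi(e,f)H(e,f,\mathbf t)\ge\gamma$ for all $H\in\mathcal F_c$.*

For a vector $N$ indexed by types, define

$$\kappa_N(e,f)=\sum_{(c,\mathbf t)\text{ active}}\ \prod_{t\in\mathbf t}N_t .$$

We set $\kappa_N=0$ for two moves of the same sort, and also when an argument is a trivial pair $(i,i)$.

For a product distribution $\xi$ on configurations, let $E(\xi)$ be the expectation of $E$, and let $N(\xi)$ count the expected number of sites of each type. The *gain* of $e$ at site $a$ is the change in $E(\xi)$ when $a$ is set to $i'$ instead of $i$. It does not depend on the sites of the sort of $a$. The *coupling* $J^{ef}_{ab}(\xi)$ is the change in this gain when $b$ is set to $j'$ instead of $j$. Summing over the tuples that contain $a$ and $b$ gives

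$$\gamma\,\kappa_{N(\xi)}(e,f)\le\chi(e,f)\,J^{ef}_{ab}(\xi)\le4B\,\kappa_{N(\xi)}(e,f).\tag{2}$$

Note that $\kappa_N$ is a polynomial in $N$ of degree less than $k$, with nonnegative coefficients. We will also use the Gibbs inequality $\log Z\ge E(\xi)+\mathrm{Ent}(\xi)$, where $\mathrm{Ent}$ is entropy.

### 2.3 Regularity and Boosting

**Lemma 2.3** ([6], deterministically by [1]). *Fix $\varepsilon>0$. Given $M\in[-1,1]^{I\times J}$, one can partition $I$ in deterministic polynomial time into a bounded number of parts $I_\ell$ such that, for all $z\in[-1,1]^I$,*

$$\|z^{\mathsf T}M\|_1\le|J|\Big(\varepsilon|I|+\sum_\ell\Big|\sum_{i\in I_\ell}z_i\Big|\Big).$$

This is the weak regularity lemma: $M$ is within $\varepsilon|I||J|/4$, in cut norm, of its block averages over bounded partitions of $I$ and $J$.

**Lemma 2.4** ([16]). *Give strings of length $n$ over a fixed alphabet nonnegative rational weights, computable in polynomial time. Let $Z(v)$ be the total weight of the strings with prefix $v$. Suppose that a deterministic polynomial-time algorithm computes $\tilde Z(v)$ with $\tilde Z(v)\le Z(v)\le n^{O(1)}\tilde Z(v)$. Then the total weight has an FPRAS, and strings can be sampled by weight within total variation $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

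The proof in [16] is stated for counting and applies to weights unchanged. One runs the lazy random walk on the prefix tree, giving weight $\tilde Z(v)$ to the edge above $v$ and exact weights to the leaf edges. The edges below $v$ weigh at most $nZ(v)$ in total. So the conductance and the stationary mass of the leaves are both inverse polynomial.

## 3. THE DICHOTOMY

A *box* is a set $U$ of types, containing at least one of each sort, such that $\mathrm{Sat}_c(\mathbf t)\ne\emptyset$ for every rule $c$ and all $\mathbf t$ from $U$. The types used by any nonzero term of (1) form a box. We regard the rules as factors.

**Definition 3.1.** *Let $e=(i,i')$ and $f=(j,j')$ be moves of different sorts. For a context $(c,\mathbf t)$ put*

$$A_1=\mathrm{Sat}_c(i,j,\mathbf t),\quad A_2=\mathrm{Sat}_c(i',j',\mathbf t),\quad A_3=\mathrm{Sat}_c(i,j',\mathbf t),\quad A_4=\mathrm{Sat}_c(i',j,\mathbf t).$$

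*The context* favors *$(e,f)$ if $A_1\times A_2\not\subseteq(A_3\times A_4)\cup(A_4\times A_3)$. The constraint has a* conflict *if, with all types taken from one box, some context favors $(e,f)$ and some context favors $(e,\bar f)$.*

This is a finite test on the truth tables of the rules.

**Theorem 3.2.** *Let $\Gamma$ be a partite constraint, evaluated on block-independent databases.*

1. *If $\Gamma$ has no conflict, then for every constant $\Theta$ there is an FPRAS for $\mathbf P(\Gamma)$ on databases of local tilt at most $\Theta$. For every existential query $Q$ there is also one for $\mathbf P(Q|\Gamma)$ on these databases, when $\mathbf P(\Gamma)>0$.*
2. *If $\Gamma$ has a conflict, then there is a constant $\Theta$ such that, for every $\varepsilon>0$, approximating $\mathbf P(\Gamma)$ within a factor $2^{n^{1-\varepsilon}}$ is NP-hard on databases of local tilt at most $\Theta$.*

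Part 2 is proved in Section 5. Part 1 rests on the following theorem, proved in Section 4.

**Theorem 3.3.** *For every fixed coherent spin system, a deterministic polynomial-time algorithm computes $\tilde Z$ with $\tilde Z\le Z\le n^{O(1)}\tilde Z$. Consequently, by Lemma 2.4, $Z$ has an FPRAS.*

A lemma connects the two conditions.

**Lemma 3.4.** *For nonempty $A_1,\dots,A_4$ and a strictly positive distribution $u$ on tables, let $D(u)=\frac{u(A_1)u(A_2)}{u(A_3)u(A_4)}$. If the context favors $(e,f)$, then $D$ is unbounded. Otherwise $D=1$ everywhere or $D<1$ everywhere.*

*Proof.* Since $D$ is homogeneous, we ignore normalization. Suppose that $(\pi,\pi')\in A_1\times A_2$ lies in neither product. Then either one of $A_3,A_4$ contains neither table, or one of the tables, say $\pi$, lies outside $A_3\cup A_4$. In the first case, give both tables weight 1 and all others weight $s$. In the second, give $\pi$ weight 1 and all others weight $s$. In both cases $D\to\infty$ as $s\to0$.

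If there is no such pair, every monomial of the numerator occurs in the denominator. A monomial $u_\pi u_{\pi'}$ with coefficient 2 in the numerator has $\pi,\pi'\in A_1\cap A_2$. Then $u_\pi^2$ and $u_{\pi'}^2$ occur in the denominator, so $\pi,\pi'\in A_3\cap A_4$, and the coefficient there is also 2. Thus the denominator minus the numerator has nonnegative coefficients. $\square$

*Proof of Theorem 3.2(1).* For a box $U$, let $\mathcal F_c$ consist of the functions $\mathbf t\mapsto\log u(\mathrm{Sat}_c(\mathbf t))$ on $U$, where $u$ has tilt at most $\Theta$. For every $e,f$, at least one of $(e,f)$ and $(e,\bar f)$ is never favored. By Lemma 3.4 and compactness, this system is coherent. There are boundedly many boxes, so the largest of the estimates from Theorem 3.3 approximates (1) within a polynomial factor. Fixing some types only shrinks lists. Lemma 2.4 therefore gives an FPRAS and a sampler for the types. Given the types, the tables are independent and can be sampled directly.

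An existential query is a union of polynomially many events, each fixing the types of boundedly many constants and the tables among them. Once those types are fixed, those tables contribute a known factor. So we can approximate the probability of each event together with $\Gamma$, and sample from it. The Karp–Luby union estimator [11] then gives an FPRAS for $\mathbf P(Q\wedge\Gamma)$. $\square$

**Corollary 3.5.** *Let every rule be a clause $S_c(x_1,\dots,x_m)\vee\ell_1(x_1)\vee\dots\vee\ell_m(x_m)$, with its own relation $S_c$ and with $m\ge2$ literals of distinct unary relations. Give each unary relation its own sort. Consider tuple-independent databases in which all facts of the $S_c$ have probabilities in $[\delta,1-\delta]$.*

*If two unary relations have equal polarities in one clause and opposite polarities in another, then the hardness of Theorem 3.2(2) holds for some fixed $\delta>0$. Otherwise the approximation schemes of Theorem 3.2(1) exist for every fixed $\delta>0$.*

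*Proof.* Each block is a single fact, and the set of all types is a box. Take two literals of a clause. If another literal is true in the context, nothing is favored. If all the others are false, $(e,f)$ is favored exactly when one move falsifies its literal and the other satisfies its literal. $\square$

**Example 3.6.** The corollary gives an FPRAS for $\Gamma_1$. It also gives one for Example 3.9 of [8], the universal closure of

$$(R_1(x)\vee S_1(x,y)\vee T(y))\wedge(R_2(x')\vee S_2(x',y)\vee\neg T(y)).$$

Identifying $R_1$ with $R_2$ makes approximation NP-hard.

**Example 3.7.** The three clauses $R(x)\vee S_1(x,y)\vee T(y)$, $T(y)\vee S_2(y,z)\vee U(z)$ and $U(z)\vee S_3(z,x)\vee R(x)$ have no conflict. On unrestricted data they express the weighted count of independent sets in a tripartite graph, which is NP-hard to approximate.

**Example 3.8.** Theorem 3.3 also covers the hard chain family of [4],

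$$\forall x\forall y\,\big[(R(x)\vee S_1)\wedge(S_1\vee S_2)\wedge\dots\wedge(S_m\vee T(y))\big],$$

when the facts $S_\ell=S_\ell(x,y)$ are independent with probabilities $p_\ell\in[\delta,1-\delta]$. The $2\times2$ weight matrix of a pair is a product of transfer matrices, and its determinant is $(-1)^{m+1}\prod_\ell p_\ell(1-p_\ell)$. The system is therefore coherent.

## 4. THE ALGORITHM

We now prove Theorem 3.3. Constants hidden in $O(\cdot)$ depend only on the spin system, and not on the parameters chosen below.

### 4.1 Regions

Fix a cardinality vector $N$, and let $\Omega_N$ be the set of configurations with $N(\sigma)=N$. Delete from the lists all types with $N_t=0$. The quantities $Z$ and $\mu$ refer to all configurations of the resulting instance, including those outside $\Omega_N$. Write $\kappa=\kappa_N$, a symmetric function with nonnegative integer values.

From now on we consider only *present* moves, whose two types lie in a common list. There are at most $q^2$ of them. Until Section 4.5 we assume that for every move $g$ there is a move $h$ with $\kappa(g,h)>0$. We say that $h$ *helps* $g$ if $\kappa(g,h)>0$ and $\chi(g,h)=1$.

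For each move $h$ define

$$d_h(\sigma,\sigma')=\sum_a\kappa(h,(\sigma_a,\sigma'_a)).$$

This is a pseudometric, because a context that is idle for two consecutive moves is idle for their composition.

A *region* $\mathcal B$ has a center $\sigma^h$ and a radius $R_h\ge1$, a power of two, for every move $h$. It consists of the $\sigma\in\Omega_N$ with $d_h(\sigma,\sigma^h)\le R_h$ for all $h$. For $g=(i,i')$ put

$$r_g=\min\Big\{N_i,\ N_{i'},\ \min_{h}\frac{R_h}{\kappa(g,h)}\Big\},\qquad P=\max_g r_gR_g .$$

Two members of $\mathcal B$ differ by the move $g$ at no more than $2r_g$ sites. Moreover,

$$\kappa(g,h)\,r_h\le R_g,\qquad \kappa(g,h)\,r_gr_h\le P.\tag{3}$$

A *child* of $\mathcal B$ is obtained by halving one radius and replacing the corresponding center.

**Proposition 4.1.** *There are constants $R_0,C,c>0$ with the following property. Given a region $\mathcal B$ whose radii are all at least $R_0$, one can compute in deterministic polynomial time at most $C$ children that cover $\mathcal B$, except for a set of measure at most $C2^{-cP}$.*

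To prove this we expand $E$ around a *base* configuration $\tau$. A *slot* is a pair $x=(a,j)$ with $j\in L_a\setminus\{\tau_a\}$. It is a *$g$-slot* if $g=(\tau_a,j)$. We identify a configuration with its set of occupied slots, and a product distribution with its vector $p$ of slot probabilities. Then

$$E(p)=E(\tau)+\alpha(p)+V(p),\qquad\alpha(p)=\sum_x\alpha_xp_x .$$

Here $V$ has only terms of degree at least two, and is affine in the slots of each sort. The gain of $x$ is $G_x(p)=\alpha_x+\partial_xV(p)$.

Let $\|p\|_g$ be the $\ell_1$ norm of $p$ on the $g$-slots. Call $p$ *$t$-moderate* if $\|p\|_g\le tr_g$ for all $g$. Put $t_0=2q^2+2$. Our bases will satisfy $N(\tau)\le t_0N$, so a $t$-moderate $p$ has $N(p)\le(t_0+qt)N$. By (2), the second derivative of $V$ in a $g$-slot and an $h$-slot is then at most a constant times $\kappa(g,h)$ in absolute value. Integrating along segments and using (3), we obtain, for $t$-moderate $p,p'$ and a $g$-slot $x$,

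$$|\partial_xV(p)|\le C_tR_g,\qquad|V(p)-V(p')|\le C_t\sum_hR_h\|p-p'\|_h .\tag{4}$$

The integer $C_t$ depends only on $t$ and the system. In particular, $|V(p)|\le C_tq^2tP$.

We will repeatedly maximize $\alpha$ subject to bounds on a constant number of additive, polynomially bounded integer statistics. Dynamic programming over the sites does this in polynomial time. It also finds a member of a region, if there is one.

### 4.2 Rebase

**Lemma 4.2.** *Let $\Lambda$ be a set of slots. Let $\mathcal A$ be a nonempty set of configurations with at most $s$ slots each, closed under vacating slots outside $\Lambda$. Suppose that $|V(Y)-V(Y\cap\Lambda)|\le\Delta$ for every configuration $Y$ contained in the union of two members of $\mathcal A$. Then*

$$\mu(\mathcal A)^2\le2^{4\Delta+|\Lambda|}(2q)^{2s}\max_{X\in\mathcal A}\mu(X).$$

*Proof.* Given $X,X'\in\mathcal A$, transfer from $X'$ to $X$ every slot outside $\Lambda$ whose site is vacant in $X$. Call the results $Y$ and $Y'$. Then $Y'\in\mathcal A$. The total value of $\alpha$ is unchanged, and so are both intersections with $\Lambda$. Hence $\mu(X)\mu(X')\le2^{4\Delta}\mu(Y)\mu(Y')$.

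Given $Y$, there are at most $2^{2s}$ choices of $X\subseteq Y$. Each slot of $X'$ lies in $\Lambda$ or at a site occupied in $Y$, which leaves at most $2^{|\Lambda|}q^{2s}$ choices of $X'$. Now sum over $X$ and $X'$. $\square$

**Lemma 4.3.** *For a nonempty region $\mathcal B$, one can compute a base $\tau$ such that $N(\tau)\le t_0N$, every member of $\mathcal B$ is $t_0$-moderate, and $\mu(\mathcal B)^2\le2^{O(P)}\mu(\tau)$.*

*Proof.* Take any $\tau_0\in\mathcal B$ as a temporary base. Let $\mathcal A\supseteq\mathcal B$ be the set of 2-moderate configurations, and let $\tau$ maximize $\alpha$ on $\mathcal A$. Apply Lemma 4.2 with $\Lambda=\emptyset$ and $s,\Delta=O(P)$. Since $V=O(P)$ on $\mathcal A$, this gives the last claim.

Also $N(\tau)\le(1+2q)N$, and $d_h(\tau,\tau_0)\le2q^2R_h$ by (3). So the number of sites at which $\sigma\in\mathcal B$ differs from $\tau$ by $g=(i,i')$ is at most each of $N_i(\tau)$, $N_{i'}$ and $t_0R_h/\kappa(g,h)$. $\square$

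We use this base from now on. Proposition 4.1 is trivial if $\mu(\mathcal B)<2^{-P}$, so we assume the contrary. Then

$$\log Z\le E(\tau)+O(P).\tag{5}$$

The algorithm need not test this assumption. If a size bound derived from it fails, the algorithm outputs no children.

### 4.3 Confine

**Parameters.** Let $\eta>0$ be a small constant, fixed in Section 4.4. A move $g$ is *large* if $r_gR_g\ge\eta P$. For $\omega>0$, Lemma 4.5 will supply a constant $K(\omega)$, and Lemma 4.6 a much smaller threshold $\phi(\omega)\in(0,\omega)$.

Iterate $\phi$ from $\eta$ a total of $q^4+1$ times. Among the resulting intervals $[\omega',\omega)$, with $\omega'=\phi(\omega)$, one contains none of the ratios $\kappa(g,h)r_gr_h/P$. Fix this interval and put $K=K(\omega)$. A pair $(g,h)$ is *major* if its ratio is at least $\omega$. Otherwise it is *minor*, and its ratio is below $\omega'$.

All these parameters come from a fixed finite list. We then choose a constant $K'\ge K$ as required by Lemma 4.6, and we choose $R_0$ last. Finally, let $\zeta\le\min\{1,\gamma/(8(k+1))\}$ be a power of two.

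An *envelope* for $g$ is a vector $\beta$ on the $g$-slots. Its *size* is $\Psi(\beta)=\sum_x\min\{1,2^{\beta_x}\}$, and its *core* is $\Lambda_g=\{x:\beta_x\ge0\}$. Thus $|\Lambda_g|\le\Psi(\beta)$. The envelope is *valid at* $\sigma$ if $G_x(\sigma)\le\beta_x-\zeta R_g$ for all $g$-slots $x$. We say that $\sigma$ *leaks* if it occupies more than $\omega'r_g$ of the $g$-slots outside the core.

**Lemma 4.4.** *Suppose $r_gR_g\ge\omega P$ and $\Psi(\beta)\le K'r_g$. The configurations that leak and at which $\beta$ is valid have measure at most $2^{-\zeta\omega\omega'P/2}$.*

*Proof.* Vacate $m=\lceil\omega'r_g\rceil$ occupied $g$-slots outside the core. They have the same sort, so $E$ decreases by the sum of their gains. The original configuration is determined by the new one and the vacated set. The measure is therefore at most

$$\frac{(K'r_g2^{-\zeta R_g})^m}{m!}\le\Big(\frac{3K'2^{-\zeta R_g}}{\omega'}\Big)^m\le2^{-\zeta R_gm/2},$$

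provided $R_0$ is large. $\square$

By (4), the *default envelope* $\beta_x=\alpha_x+(C_{t_0}+1)R_g$ is valid throughout $\mathcal B$. Call $g$ *narrow* if this envelope has size at most $Kr_g$, and *wide* otherwise.

**Lemma 4.5.** *For $K=K(\omega)$ large enough, if $(g,h)$ is major and $h$ helps $g$, then $g$ or $h$ is narrow.*

*Proof.* Suppose both are wide. Scale down the vectors $\min\{1,2^{\beta_x}\}$ to obtain $u$ on the $g$-slots and $v$ on the $h$-slots, of total masses $Kr_g$ and $Kr_h$. The two sorts differ, so $u+v$ is a product distribution. Since $\mathrm{Ent}(p)\ge-\sum_x p_x\log p_x$,

$$\alpha(u+v)+\mathrm{Ent}(u+v)\ge-O(KP).$$

Let $p^0$ be the vector of marginals of $\mu$ conditioned on $\mathcal B$. It is $t_0$-moderate and $N(p^0)=N$. Subadditivity of entropy and (4) give

$$E(\tau)-P\le\log(Z\mu(\mathcal B))\le E(\tau)+\alpha(p^0)+\mathrm{Ent}(p^0)+O(P).$$

By concavity, $p=(p^0+u+v)/2$ satisfies $\alpha(p)+\mathrm{Ent}(p)\ge-O(KP)$.

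Expand $V(p)$ around $p^0/2$. There is a constant term, there are terms linear in $u$ and in $v$, and there is one bilinear term. By (4) the constant and linear terms are $O(KP)$. Since $N(p^0/2)\ge N/2$, inequality (2) bounds the bilinear term from below by

$$\tfrac14\gamma2^{-k}K^2\kappa(g,h)r_gr_h\ge\tfrac14\gamma2^{-k}\omega K^2P.$$

For large $K$, the Gibbs inequality at $p$ contradicts (5). $\square$

**Lemma 4.6.** *Let $g$ be large and wide. One can compute a configuration $\tau^g$ and an envelope for $g$ of size at most $K'r_g$ with the following property. The envelope is valid at every $\sigma\in\mathcal B$ that has $d_g(\sigma,\tau^g)>R_g/2$ and does not leak for any narrow move $h$ with $r_hR_h\ge\omega P$.*

*Proof.* On each list, write $j\preceq j'$ if $(j,j')$ helps $g$ or $\kappa(g,(j,j'))=0$. This is a total preorder. Indeed, by (2) it orders the types of a site by the gain of $g$ that they induce in any fixed member of $\Omega_N$. If $j\preceq j'\preceq j''$, the two steps cannot cancel in any context that contributes to $\kappa$, so

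$$\kappa(g,(j',j''))\le\kappa(g,(j,j'')).\tag{6}$$

Consider the moves $h$ that help $g$ and form a major pair with it. They are narrow by Lemma 4.5, and they satisfy $r_hR_h\ge\omega P$ by (3). At every site that has a slot in one of their cores, occupy such a slot with a $\preceq$-greatest type. Leave the other sites vacant. This defines $\tau^g$. Put

$$\beta_x=G_x(\tau^g)-\zeta R_g .$$

*Size.* The configuration $\tau^g$ is $K$-moderate, and each of its $h$-slots $y$ has $\alpha_y\ge-(C_{t_0}+1)R_h$. Hence $E(\tau^g)\ge E(\tau)-C'P$, with $C'$ depending on $K$. All sites of the sort of $g$ are vacant in $\tau^g$. Summing over all sets of $g$-slots gives

$$\log Z\ge E(\tau^g)+\sum_x\log(1+2^{\beta_x+\zeta R_g})\ge E(\tau^g)+\zeta R_g\Psi(\beta).$$

Here we used $\log(1+z2^y)\ge zy$ for $0\le z\le1$. By (5) and $P\le r_gR_g/\eta$, we get $\Psi(\beta)\le K'r_g$ for a suitable $K'$.

*Validity.* Write $d_g(\sigma,\tau^g)=d^++d^-$, where $d^-$ is the contribution of the sites with $\sigma_b\succ\tau^g_b$. At such a site $\tau_b\preceq\tau^g_b\prec\sigma_b$, so the move $h=(\tau_b,\sigma_b)$ helps $g$. By the choice of $\tau^g$, either $(g,h)$ is minor or the slot $(b,\sigma_b)$ lies outside $\Lambda_h$.

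By (6), a minor pair contributes at most $t_0r_h\kappa(g,h)\le t_0\omega'R_g/\eta$ to $d^-$. A major pair contributes at most $\omega'r_h\kappa(g,h)\le\omega'R_g$, because $\sigma$ does not leak. So $d^-=O(\omega'R_g/\eta)$.

Now move every site linearly from $\sigma_b$ to $\tau^g_b$. At time $\lambda\in[0,1]$, the expected cardinalities lie between $(1-\lambda)N$ and $(t_0+qK)N$. Integrating (2) gives

$$G_x(\tau^g)-G_x(\sigma)\ge\frac{\gamma}{k+1}\,d^+-4B(t_0+qK)^k\,d^- .$$

Choose $\omega'=\phi(\omega)$ small enough in terms of $\eta$ and $K(\omega)$. Since $d^++d^->R_g/2$, the right side is then at least $2\zeta R_g$. $\square$

Every large move now has a core of size at most $K'r_g$: the default one if the move is narrow, and that of Lemma 4.6 if it is wide. Let $\Lambda$ be the union of these cores. Call a configuration *tame* if it is $t_0$-moderate and does not leak for any large move. It need not lie in $\Omega_N$.

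For every large wide $g$, output the child with center $\tau^g$ and radius $R_g/2$. Apply Lemma 4.4 first to the narrow moves with $r_hR_h\ge\omega P$, and then to the large wide ones. Outside a set of measure $q^22^{-\zeta\omega\omega'P/2}$, every member of $\mathcal B$ is tame or lies in one of these children.

### 4.4 Split

If $p$ is bounded coordinatewise by the sum of two tame configurations, then (4) gives

$$V(p)=V(p|_\Lambda)+O(\eta P).\tag{7}$$

Indeed, a large move has mass at most $2\omega'r_g\le2\eta r_g$ outside $\Lambda$, and any other move has $r_gR_g<\eta P$.

**Lemma 4.7.** *There is a constant $\varepsilon'>0$ for which one can partition the cores of the large moves, in polynomial time, into boundedly many parts with the following property. If the sums of $p,p'\in[0,1]^\Lambda$ over each part of each $\Lambda_g$ differ by at most $\varepsilon'r_g$, then $|V(p)-V(p')|\le\eta P$.*

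*Proof.* The polynomial $V$ is a sum of multilinear forms, one for each set $\mathcal G$ of at least two moves of distinct sorts. We claim that the coefficients of such a form are $O(P/\prod_{g\in\mathcal G}r_g)$.

Pick $g,h\in\mathcal G$. A coefficient is a mixed difference of $E$ at $\tau$. It is a signed sum of terms $H(g,h,\mathbf t'\mathbf t'')$, where $\mathbf t'$ chooses an endpoint of each other move in $\mathcal G$, and $\mathbf t''$ lists the types in $\tau$ of the remaining sites of a tuple. Since $N(\tau)\le t_0N$, the number of terms with a given $\mathbf t'$ and an active context is $O(\kappa(g,h)/\prod_{t\in\mathbf t'}N_t)$. Both endpoints $t$ of a move $f$ have $N_t\ge r_f$. The claim now follows from (3).

For each set $\mathcal G$ of large moves and each $g\in\mathcal G$, view the normalized coefficients as a matrix with rows $\Lambda_g$ and columns $\prod_{h\in\mathcal G\setminus\{g\}}\Lambda_h$. Apply Lemma 2.3 with a small $\varepsilon$, and take common refinements. Let $m$ be the resulting number of parts. Replacing $p$ by $p'$ one core at a time changes $V$ by $O(K'^k(\varepsilon+m\varepsilon')P)$. Choose $\varepsilon$ first and then $\varepsilon'$. $\square$

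Divide the tame configurations into *cells*, according to the number of occupied slots in each part of each $\Lambda_g$, rounded down to a multiple of $\varepsilon'r_g$. There are boundedly many cells. By (7) and Lemma 4.7, if $X$ and $X'$ lie in one cell, then

$$V(X),\quad V(X')\quad\text{and}\quad V\big(\tfrac12(X+X')\big)\quad\text{differ by }O(\eta P).\tag{8}$$

For each nonempty cell $\mathcal A$, compute a maximizer $\tau^{\mathcal A}$ of $\alpha$ on $\mathcal A$. For every move $h$, output the child with center $\tau^{\mathcal A}$ and radius $R_h/2$.

**Lemma 4.8.** *For $\eta$ small enough, the members of $\mathcal A\cap\mathcal B$ that lie in none of these children have measure at most $2^{-cP}$, for a constant $c>0$.*

*Proof.* Since $r_g\le P/R_0$, a large $R_0$ makes $|\Lambda|$ and the number of slots of a tame configuration at most $\eta P$. Cells are closed under vacating slots outside $\Lambda$. Lemma 4.2, with (7) and (8), gives

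$$\mu(\mathcal A)^2\le2^{O(\eta P)}\mu(\tau^{\mathcal A}).\tag{9}$$

Let $\sigma\in\mathcal A\cap\mathcal B$ be uncovered, so that $d_h(\sigma,\tau^{\mathcal A})>R_h/2$ for all $h$. Let $n_g$ count the sites with $(\tau^{\mathcal A}_a,\sigma_a)=g$, which we call $g$-sites. Choose $f$ with $r_fR_f=P$. There is a move $g$ with $\kappa(f,g)n_g>R_f/(2q^2)$. There is then a move $h$ with $\kappa(g,h)n_h>R_g/(2q^2)\ge\kappa(f,g)r_f/(2q^2)$. Hence

$$\kappa(g,h)\,n_gn_h>P/(4q^4).$$

Let $z=(\sigma+\tau^{\mathcal A})/2$. Let $u$ and $v$ be the restrictions of $(\sigma-\tau^{\mathcal A})/2$ to the $g$-sites and to the $h$-sites. Put $\chi=\chi(g,h)$. The two sorts differ, and $N(z)\ge N/2$ because $\sigma\in\Omega_N$. By (2), summing over $g$-sites $a$ and $h$-sites $b$,

$$V(z+u+\chi v)+V(z-u-\chi v)-2V(z)=\tfrac12\sum_{a,b}\chi J^{gh}_{ab}(z)\ge2c_0P,$$

where $c_0=\gamma2^{-k}/(16q^4)$.

Draw $\rho$ from the product distribution $z+u+\chi v$. At each site it takes one of the values $\sigma_a,\tau^{\mathcal A}_a$. Let $\rho'$ take the other value, so that $\rho'$ has distribution $z-u-\chi v$. By (8), for small $\eta$ some outcome satisfies

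$$E(\rho)+E(\rho')\ge E(\sigma)+E(\tau^{\mathcal A})+c_0P.$$

Given $\tau^{\mathcal A}$, the pair $(\rho,\rho')$ determines $\sigma$. So the measure $\nu$ of the uncovered set satisfies $\nu\,\mu(\tau^{\mathcal A})\le2^{-c_0P}$. Since $\nu\le\mu(\mathcal A)$, inequality (9) gives $\nu^3\le2^{-c_0P+O(\eta P)}$. Neither $c_0$ nor the hidden constant depends on $\eta$, so we can fix $\eta$ to make this at most $2^{-c_0P/2}$. $\square$

This proves Proposition 4.1. The radii will be polynomial in $n$, and we take $R_0\ge1/\zeta$. All the numbers $2^{\alpha_x}$ and $2^{\beta_x}$ are then rationals of polynomial length and are handled exactly. Only the matrices given to Lemma 2.3 need rounding, and that error is absorbed in $\varepsilon$.

### 4.5 Summary

*Proof of Theorem 3.3.* We use induction on the number of present moves, which is at most $q^2$. If there are none, there is at most one configuration. Otherwise we process each of the at most $(n+1)^q$ vectors $N$ with $\Omega_N\ne\emptyset$, and return the largest value produced. Every value will be at most $Z$. For the lower bound it suffices to consider the $N$ for which $\Omega_N$ is heaviest.

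Delete the types with $N_t=0$. If no present move remains, return the weight of the only configuration. Suppose next that some present move $g=(i,i')$ has $\kappa(g,h)=0$ for all present $h$. All remaining types have $N_t\ge1$, so every relevant context is idle. The gain of $g$ at a site is therefore independent of the configuration. Wherever both types are listed, we sum $i'$ into the weight of $i$ and delete $i'$. This preserves the partition function and removes $g$, so induction applies.

Otherwise, start from the region $\Omega_N$, with arbitrary centers and radii $n^{O(1)}$, and apply Proposition 4.1 repeatedly. Stop at a region if some radius is below $R_0$, or if $P\le C''\log n$. The tree has bounded branching and depth $O(\log n)$. Its size is therefore polynomial, with a bound independent of $C''$. For $C''$ large, the total loss is at most half the weight of the heaviest $\Omega_N$. So some leaf $\mathcal B$ of that tree has $\mu(\mathcal B)\ge n^{-O(1)}$.

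At a nonempty leaf with $P\le C''\log n$, return $2^{E(\tau)}$ for the base of Lemma 4.3. If $\mu(\mathcal B)\ge n^{-O(1)}$, this is within a polynomial factor of $Z$.

At a leaf with $R_h<R_0$, divide each list into the classes of the equivalence relation $\kappa(h,(j,j'))=0$. A member of $\mathcal B$ lies in a different class from $\sigma^h$ at fewer than $R_0$ sites. So $\mathcal B$ is covered by at most $(qn)^{R_0}$ instances in which every list is a single class. These instances have lost every move $g$ with $\kappa(h,g)>0$, and there was at least one such move. Apply the induction hypothesis to each of them. $\square$

## 5. HARDNESS

*Proof of Theorem 3.2(2).* Let $U$, $e$ and $f$ witness a conflict. We reduce from maximum independent set in a graph with $m$ vertices and at least one edge.

The sort of $f$ has one constant $b$ per vertex, restricted to the two types of $f$. The sort of $e$ has $M$ constants $a$ per edge, restricted to the two types of $e$, where $M$ is even. Every other sort has one constant for each of its types in $U$, fixed to that type. Encode the free choices by bits $y_b$ and $z_a$. Since $U$ is a box, all table factors in (1) are positive. The logarithm of their product is an affine function plus $\sum_{a,b}J_{ab}z_ay_b$. Rational unary weights can cancel the linear terms, at the cost of a known overall factor.

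The number $J_{ab}$ is a sum of one term $\log D(u)$ per context. The table distributions involved can be chosen separately for each pair $(a,b)$, and we make all remaining table distributions uniform. By Lemma 3.4, making one distribution extreme and the others uniform gives fixed rational choices with $J_{ab}=\log A>0$ and with $J_{ab}=\log A'<0$. The segment between these two choices has tilt at most a constant $\Theta$, and $J_{ab}$ is Lipschitz on it. Bisection finds a rational point on the segment with $|J_{ab}|\le n^{-2}$.

For a constant $a$ belonging to the edge $bb'$, use $J_{ab}=\log A$ and $J_{ab'}=\log A'$. Use the nearly zero value for all other pairs. Together those pairs change (1) by a factor of at most 2. Ignoring them and summing over $z_a$ gives

$$1+A^{y_b}A'^{\,y_{b'}}=2\Big(\frac{1+A}2\Big)^{y_b}\Big(\frac{1+A'}2\Big)^{y_{b'}}\lambda^{-y_by_{b'}},\qquad\lambda=\frac{(1+A)(1+A')}{2(1+AA')}.$$

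Here $\lambda>1$, because $(A-1)(1-A')>0$. Cancel the new linear factors and give each vertex the weight $\lambda^{M/2}$. Up to a known factor and a factor of 2, $\mathbf P(\Gamma)$ equals

$$\sum_Y\lambda^{M(|Y|/2-\mathrm{edges}(Y))},$$

where $Y$ ranges over vertex sets. Let $I$ be the independence number. Deleting an endpoint of an edge inside $Y$ increases the exponent, so the sum lies between $\lambda^{MI/2}$ and $2^m\lambda^{MI/2}$. We have $n=O(Mm^2)$. With $M=2\lceil m^{3/\varepsilon}\rceil$ and $\varepsilon<1$, both $m$ and $n^{1-\varepsilon}$ are $o(M)$. An approximation within $2^{n^{1-\varepsilon}}$ therefore determines $I$. $\square$

## 6. CONCLUSION

For partite constraints on block-independent databases, a constant bound on the local tilt can replace symmetry exactly when the constraint has no conflict, unless NP = RP. The test concerns only two moves at a time, whatever the arity of the rules or the cycles they form.

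The result has three limitations. The degree of the polynomial depends on the constraint and on $\Theta$, and is far too large for a practical system. Rules with two variables of the same sort, and rules whose non-unary atoms omit a variable, lie outside the classification. Finally, the algorithm always applies to tuple-independent data, but beyond the clauses of Corollary 3.5 the hardness proof may correlate the facts of a block. This can matter: for $m\ge3$, the constraints of Example 3.8 have a conflict, yet they are tractable when their facts are independent. A full classification for tuple-independent data remains open.
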